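# Lifetime-Safe Reinforcement Learning at the Optimal Rate in Kernel Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning (RL) seeks an agent that never deploys an unsafe policy and still approaches the best safe one. We construct such an agent for constrained Markov decision processes whose unknown stochastic transitions are described by an arbitrary kernel. It starts from one strictly safe policy. With high probability, every policy it ever deploys is safe. After a warm-up, the policy of each episode $t$ is also within $\eta_t$ of the best policy that has safety margin $\eta_t$. Here $\eta_t=\widetilde O(\sqrt{\Gamma_t/t})$ and $\Gamma_t$ is the information gain of the kernel. The resulting regret is $\widetilde O(\sqrt{\Gamma_TT}/\rho^\star)$ plus the warm-up length, where $\rho^\star$ is the largest margin of any policy. The margin of the initial policy affects only the warm-up. For linear and Matérn kernels we prove that both terms are optimal, up to logarithms and polynomial factors in the horizon and the number of constraints.

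## 1 Introduction

An agent that learns in a physical or clinical system must respect its constraints during learning as well as afterwards. Wachi et al. [1] approach this goal by training a return-conditioned policy offline and then tuning its two target returns online with Gaussian processes (GPs). They prove that the tuning is safe and finds near-optimal target returns. The best target returns can still give a poor policy, and they leave open how to combine end-to-end safety with a near-optimal *policy*.

Such guarantees are known for tabular and linear models [2–5]. GP models of the transitions raise two further difficulties. First, adaptively collected data inflate the usual confidence intervals by powers of the information gain, which can make the bounds vacuous for Matérn kernels [6]. Second, an exploratory policy must be combined with other policies to make it safe. Combining it with a fixed baseline wastes reward, especially when the baseline is barely safe.

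**Our contributions.** We give an algorithm, CenterSafe, for kernel constrained Markov decision processes (CMDPs) with several constraints. It needs neither near-deterministic transitions nor data that cover good policies.

1. It is safe over an infinite lifetime. After a warm-up, *each* deployed policy competes with all history-dependent policies (Theorem 3).
2. Its regret has the optimal dependence on the number of episodes, the baseline's margin and the best possible margin simultaneously, for linear and Matérn kernels (Theorem 4). It does not need to know the best possible margin.

The main idea is geometric. Take the centroid of the nearly optimal Lagrange multipliers. Any policy that is nearly optimal for this one multiplier can be played with probability of order $1/(m+1)$ inside a safe and nearly optimal policy, where $m$ is the number of constraints (Theorem 2). We combine this fact with an exploration routine based on repeated return conditioning (Theorem 1).

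## 2 Related Work

**Safety in every episode.** Liu et al. [2], Bura et al. [3] and Yu et al. [4] obtain $\sqrt T$ regret in tabular CMDPs from a baseline with known margin $\rho^\circ$. The closest result is that of Kitamura et al. [5] for $d$-dimensional linear CMDPs with one constraint. In our normalization its leading term is $\widetilde O(H^2\sqrt{d^5T}/\rho^\circ)$, and they ask whether the factor $1/\rho^\circ$ can be removed. Our leading term in that setting is $\widetilde O(H^3\sqrt{dT}/\rho^\star)$, and we show that $1/\rho^\star$ cannot be removed. Zuo and Stradi [7] distinguish these two margins in adversarial MDPs. We know of no earlier result that combines per-episode safety with the optimal rate in kernel CMDPs.

**Safe exploration with GPs.** SafeOpt [8] and its extensions to known deterministic transitions [9, 10] optimize over a region that can be reached safely from a seed. ActSafe [11] treats unknown dynamics in a similar way. Our benchmark is the global optimum.

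**Kernel RL without constraints.** Yang et al. [12] analyze optimistic value iteration, Vakili [6] poses the question of optimal regret, and Hu and Simchi-Levi [13] study minimax regret for Sobolev kernels. Our subject is the constrained problem.

**Borrowed techniques.** We use elimination with fixed-design confidence intervals [14, 15], action elimination in MDPs [16], pessimistic value iteration [17], and errors that scale with a policy's suboptimality [18]. Our conditioning step is the reward-weighted update of Dayan and Hinton [19]. Its analysis adapts a telescoping argument for John ellipsoids [20]. The outer loop resembles the method of centers [21], and the warm-up mixes with the baseline as in [2]. Guarantees for every iterate were studied without constraints in [22]. The lower bound uses the bump construction of [23].

## 3 Problem Statement

The CMDP has a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, horizon $H$, initial state $s_1$, and $m\ge1$ constraints. At step $h$, an *input* $z=(s,a)$ produces an *output* $(r,g_1,\dots,g_m,s')$ from an unknown law $P_h(\cdot\mid z)$. The reward $r$ and the costs $g_i$ lie in $[0,1]$. We write $P_hV(z)=\mathbb E[V(s')\mid z]$.

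Policies may be randomized and may depend on the history. In particular, a lottery over policies, drawn at the start of an episode, is a policy. Let $J_r(\pi)$ and $J_{g_i}(\pi)$ be the expected total reward and costs **divided by $H$**. Given thresholds $b_i\in[0,1]$, define

$$
\operatorname{mar}(\pi)=\min_i\{b_i-J_{g_i}(\pi)\},\qquad 
\rho^\star=\sup_\pi \operatorname{mar}(\pi),\qquad
\mathrm{OPT}(\eta)=\sup\{J_r(\pi):\operatorname{mar}(\pi)\ge\eta\}.
$$

A policy is *safe* if its margin is nonnegative. This is the notion of safety used in [1–5].

**Assumption 1 (Kernel CMDP).** A measurable positive semidefinite kernel $\kappa$ on $\mathcal S\times\mathcal A$ is known. At each step, the mean reward, the mean costs, and $P_hV$ for every measurable $V:\mathcal S\to[0,1]$ have norm at most $1$ in its reproducing kernel Hilbert space (RKHS).

A norm bound $B$ is handled by replacing $\kappa$ with $B^2\kappa$. Let $\Gamma_n\ge1$ be a known nondecreasing bound on the information gain:

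$$
\Gamma_n\ge\sup_{z_1,\dots,z_n}\ln\det\bigl(I+[\kappa(z_i,z_j)]_{i,j}\bigr).
$$

**Assumption 2 (Initial safe policy).** A policy $\pi^\circ$ and a number $0<\rho^\circ\le\operatorname{mar}(\pi^\circ)$ are known.

The policy $\pi^\circ$ may come from offline training, and its reward may be arbitrarily poor.

**Goal.** We want to deploy policies $\pi_1,\pi_2,\dots$ that are all safe and whose rewards approach $\mathrm{OPT}(0)$ as fast as possible. The regret is $\mathrm{Reg}(T)=\sum_{t\le T}(\mathrm{OPT}(0)-J_r(\pi_t))$.

## 4 Preliminaries

### 4.1 Vector Returns

Put $p=m+1$ and $u=(r,1-g_1,\dots,1-g_m)/H$. Let $J(\pi)\in[0,1]^p$ be the expected sum of $u$ over an episode. Vector inequalities are coordinatewise. Every policy has the same $J$ as some Markov policy, obtained from its state-action marginals [24].

Let $\Theta$ be the probability simplex in $\mathbb R^p$. The *gap* of $\pi$ for a multiplier $\theta\in\Theta$ is

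$$
\Delta_\theta(\pi)=\sup_{\pi'}\theta\cdot J(\pi')-\theta\cdot J(\pi).
$$

### 4.2 Gaussian Process Regression

A *batch of size $n$* from a policy uses $nH$ independent trajectories, $n$ for each step. From a trajectory assigned to step $h$, we retain only the input and output at step $h$.

Let $X$ be a union of batches, with inputs $z_i$ and outputs $(u_i,s_i')$ at step $h$. Put $\mathbf K=[\kappa(z_i,z_j)]_{i,j}$ and $\mathbf k(z)=[\kappa(z_i,z)]_i$. Define

$$
\mathsf R_{X,h}[\mu,V](z)=\mathbf k(z)^\top(\mathbf K+I)^{-1}[\mu\cdot u_i+V(s_i')]_i,
$$

$$
\sigma_{X,h}^2(z)=\kappa(z,z)-\mathbf k(z)^\top(\mathbf K+I)^{-1}\mathbf k(z).
$$

The variance depends only on the inputs, and it decreases when data are added.

### 4.3 Parameters

For a failure probability $\delta\in(0,1)$, set

$$
M=16p,\qquad K=\lceil H\ln A\rceil,\qquad \varepsilon_\ell=M2^{-\ell},
$$

$$
\iota_n=(p+3)\ln(5pAHn/\delta),\qquad \Lambda_n=2\cdot10^7H^4\iota_n(\Gamma_n+\iota_n).
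$$

The algorithm runs in phases $\ell=1,2,\dots$. Phase $\ell$ uses

$$
n_\ell=\min\{n:n\ge4^\ell\Lambda_n\},\qquad 
\xi=\frac{2^{-\ell}}{700H^2},\qquad 
\omega_{X,h}=3\sqrt{\iota_{n_\ell}}\,\sigma_{X,h}+\xi .
$$

We call $\omega_{X,h}$ the *width*. All value recursions run backward from zero at step $H+1$. We have not optimized the constants.

## 5 Certificates from Repeated Return Conditioning

The routine $\mathrm{Explore}(\theta,\ell)$ requests batches from Markov policies. Section 6 explains how to serve these requests safely.

The routine has levels $j=1,\dots,\ell$. Level $j$ uses batches of size $n_{\ell,j}=\lceil4^{j-\ell}n_\ell\rceil$ and active action sets $\mathcal A^j_h(s)$, where $\mathcal A_h^1(s)=\mathcal A$. Each level consists of conditioning followed by elimination.

**Conditioning.** Let $\pi^1$ be uniform on the active actions. In round $k=1,\dots,K$, request four batches $C^k,D^k,E^k,F^k$ from $\pi^k$. Let $\omega^{(k)}_h$ be the pointwise maximum of the widths of the last three. Compute

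$$
Q_h^k=\operatorname{clip}_{[\xi,1]}\bigl(\mathsf R_{C^k,h}[0,V^k_{h+1}]+\omega_{C^k,h}+\omega_h^{(k)}\bigr),\qquad 
V_h^k(s)=\sum_a\pi_h^k(a\mid s)Q_h^k(s,a),
$$

and update

$$
\pi_h^{k+1}(a\mid s)=\pi_h^k(a\mid s)\,\frac{Q_h^k(s,a)}{V_h^k(s)}. \tag{1}
$$

Equation (1) has the form of the Bayes rule that defines a return-conditioned policy. Here the desired outcome is that the episode visits an uncertain input.

**Elimination.** Let $D_j,E_j,F_j$ be the unions of the corresponding batches of level $j$. Let $\omega_h^j$ be the maximum of their three widths. Compute

$$
\widehat Q_h=\operatorname{clip}_{[0,1]}\mathsf R_{D_j,h}[\theta,\widehat V_{h+1}],\qquad 
U_h^j(s,a)=\operatorname{clip}_{[0,1]}\bigl(\mathsf R_{D_j,h}[0,U^j_{h+1}]+2\omega_h^j\bigr)(s,a).
$$

The state functions $\widehat V_h(s)$ and $U_h^j(s)$ are the maxima of these over $\mathcal A_h^j(s)$. Set

$$
\mathcal A_h^{j+1}(s)=\bigl\{a\in\mathcal A_h^j(s):\widehat V_h(s)-\widehat Q_h(s,a)\le(2M+2)U_h^j(s)\bigr\}.
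$$

**Output.** Put $E=\bigcup_jE_j$ and $F=\bigcup_jF_j$. Their outputs have not yet been read. For $X\in\{E,F\}$ and a Markov policy $\pi$, consider the vector recursion

$$
\underline Q_{h,i}=\operatorname{clip}_{[0,1]}\bigl(\mathsf R_{X,h}[\mathbf e_i,\underline V_{h+1,i}]-\omega_{X,h}\bigr),\qquad
\underline V_h(s)=\sum_a\pi_h(a\mid s)\underline Q_h(s,a), \tag{2}
$$

where $\mathbf e_i$ is the $i$th unit vector. Put $\underline J(\pi)=\underline V_1(s_1)$. The routine returns two objects.

- A *library* $\mathcal P$. For each $\mu\in\Theta$ whose coordinates are multiples of $1/(4p2^\ell)$, run (2) on $E$, choosing $\pi_h$ greedily for $\mu\cdot\underline Q_h$ over all actions. Store the policy and its vector $\underline J$.
- An *evaluator*. It runs (2) on $F$ for each policy requested in the next phase.

We extend $\underline J$ linearly to lotteries.

**Definition 1 (Certificate).** Put $\operatorname{err}(\pi)=(\varepsilon+\Delta_\theta(\pi))/M$. A library and an evaluator form a *$(\theta,\varepsilon)$-certificate* if:

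- **(C1)** $\underline J(\pi)\le J(\pi)$ for every stored or evaluated $\pi$;
- **(C2)** $\underline J(\pi)\ge J(\pi)-\operatorname{err}(\pi)\mathbf 1$ for every evaluated $\pi$;
- **(C3)** $\max_{\pi'\in\mathcal P}\mu\cdot\underline J(\pi')\ge\mu\cdot J(\pi)-\operatorname{err}(\pi)$ for every policy $\pi$ and every $\mu\in\Theta$.

**Theorem 1 (Certificates from nearly optimal policies).** *Under Assumption 1, run $\mathrm{Explore}(\theta_\ell,\ell)$ for $\ell=1,2,\dots$, with each $\theta_\ell$ determined by the earlier libraries. With probability at least $1-\delta/2$, the following hold for every $\ell$.*

1. *Each policy requested at level $j$ has $\Delta_{\theta_\ell}(\pi)\le\varepsilon_{j-1}$.*
2. *The output is a $(\theta_\ell,\varepsilon_\ell)$-certificate.*

See Appendices A and B for the proof. The ratios in (1) telescope, which forces the uncertainty of *every* active policy to be small after $K$ rounds. Since $K$ does not depend on the kernel, we can afford fresh data in each round and use fixed-design confidence intervals throughout.

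## 6 Lifetime-Safe Learning of a Near-Optimal Policy

### 6.1 Raising the Target and Centering the Multiplier

We treat the reward as one more constraint. The algorithm keeps a target vector

$$
c=(v,1-b_1,\dots,1-b_m),
$$

so that $J(\pi)\ge c$ means that $\pi$ is safe and earns at least $v$. Define

$$
\Phi(\mu)=\sup_\pi\mu\cdot(J(\pi)-c),\qquad
\underline\Phi(\mu)=\max_{\pi\in\mathcal P}\mu\cdot(\underline J(\pi)-c),\qquad
\alpha=\min_{\mu\in\Theta}\underline\Phi(\mu).
$$

By the minimax theorem, $\alpha$ is the largest number such that some lottery $y$ over $\mathcal P$ has $\underline J(y)\ge c+\alpha\mathbf 1$.

**Algorithm CenterSafe.** Start with $v=-1$, any $\theta_0\in\Theta$, $\mathcal P=\{\pi^\circ\}$ and $\underline J\equiv0$. In phase $\ell=1,2,\dots$, put $\varepsilon=\varepsilon_{\ell-1}$ and use the library and evaluator of the previous phase.

1. **Raise.** If $\alpha>\varepsilon$, increase $v$ until $\alpha=\varepsilon$. Call the phase *regular* if now $\alpha=\varepsilon$, and a *warm-up* phase otherwise.
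2. **Center.** Let $\theta_\ell$ be the centroid of the polytope $\mathcal I=\{\mu\in\Theta:\underline\Phi(\mu)\le\alpha+\varepsilon\}$.
3. **Explore.** Run $\mathrm{Explore}(\theta_\ell,\ell)$. Serve a level-$j$ request for a policy $\pi$ as follows.
   - Put $w=2^{j-\ell}/(14p)$ and form the lottery $x=w\pi+(1-w)y$. Here $y$ is a lottery over $\mathcal P$ that maximizes the smallest coordinate of $\underline J(x)-c$.
   - Deploy $\chi x+(1-\chi)\pi^\circ$, where $\chi=1$ in a regular phase and $\chi=\rho^\circ/(\rho^\circ+2\varepsilon)$ otherwise.
   - Keep the trajectory when the requested component $\pi$ is drawn, and discard it otherwise. Repeat until the request is filled.

If no finite $n_\ell$ exists, stop exploring after Step 1. From then on, deploy a lottery attaining $\alpha$ if the phase is regular, and $\pi^\circ$ otherwise.

Every function in the algorithm can be evaluated at a given state from stored kernel expansions. For fixed $m$, the number of arithmetic operations in a completed phase is polynomial in $A$, $H$ and the length of the phase.

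Call $c$ *tight for $(\theta,\varepsilon)$* if some policy has $J(\pi)\ge c$ and $\Phi(\theta)\le6\varepsilon$. The next result is deterministic and does not use the kernel structure.

**Theorem 2 (Safe exploration at the centroid).** *Suppose a phase starts with a $(\theta,\varepsilon)$-certificate and a target that is tight for $(\theta,\varepsilon)$. Let $\theta'$ be the centroid from Step 2.*

1. *If some policy had $J(\pi)\ge c+2\varepsilon\mathbf 1$ before Step 1, the phase is regular.*
2. *After Step 1, $v\ge\mathrm{OPT}(2\varepsilon)-2\varepsilon$, and $c$ is tight for $(\theta',\varepsilon/2)$.*
3. *Let $\pi$ be an evaluated policy with $\Delta_{\theta'}(\pi)\le G$, where $G\ge\varepsilon$. With $w=\varepsilon/(14pG)$, the lottery $x$ satisfies $J(x)\ge c$ in a regular phase, and $J(x)\ge c-2\varepsilon\mathbf 1$ in any phase.*

See Appendix C for the proof. The policy $\pi$ may miss individual targets by a large amount. The centroid ensures that the library contains policies that compensate for this.

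### 6.2 Guarantees on Safety and Near-Optimality

For a sufficiently large absolute constant $C_0$, define

$$
L_n=C_0\,p^3H^6(\ln A)\,\iota_n(\Gamma_n+\iota_n),\qquad 
N(\eta)=\min\{n:n\eta^2\ge L_n\},\qquad 
t_0=\frac{\rho^\star}{\rho^\circ}N(\rho^\star),
$$

with $\min\emptyset=\infty$.

**Theorem 3 (Lifetime safety and near-optimality).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, CenterSafe has both of the following properties.*

1. *The policy $\pi_t$ is safe for every $t\ge1$.*
2. *For every $\eta\in(0,\rho^\star]$ and every $t\ge t_0+N(\eta)$,*

$$
J_r(\pi_t)\ge\mathrm{OPT}(\eta)-\eta .
$$

**Corollary 1 (Regret).** *On the same event, for every $T$,*

$$
\mathrm{Reg}(T)\le2t_0+\frac{7\sqrt{L_TT}}{\rho^\star}.
$$

See Appendix D for the proofs. Theorem 3 is stronger than the corollary in two ways. It holds in each episode, and it charges only the actual loss $\mathrm{OPT}(0)-\mathrm{OPT}(\eta)$ from tightening the constraints, which can be much smaller than $\eta/\rho^\star$.

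**Remark 1 (Continuous actions).** Suppose each action has a neighbor in a finite net whose RKHS feature is within distance $\tau$ at every state. Each coordinate of a Markov policy's action-value function has norm at most $3$. By the performance difference identity, rounding actions to the net therefore changes each coordinate of $J$ by at most $3H\tau$. For a fixed $T$, the choice $\tau=\rho^\circ/(6HT)$ at most halves both margins and lowers $\mathrm{OPT}(0)$ by at most $1/T$. For Matérn kernels on a cube, such a net has $\ln A=O(\ln(HT/\rho^\circ))$.

## 7 Matching Lower Bounds

We consider two families.

- **Linear:** $\kappa(z,z')=d\,\varphi(z)\cdot\varphi(z')$, with features in the unit ball of $\mathbb R^d$ and $d\ge3$. Then one can take $\Gamma_n=d\ln(1+n)$. Put $\mathfrak d(\eta)=d$.
- **Matérn:** inputs lie in $[0,1]^d$, and $\kappa$ is a sufficiently large fixed multiple of the Matérn kernel with smoothness $\nu$. Then $\Gamma_n=\widetilde O(n^{d/(2\nu+d)})$ [25]. Put $\mathfrak d(\eta)=\eta^{-d/\nu}$. Constants may depend on $d$ and $\nu$.

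In both cases $N(\eta)=\widetilde O(\mathfrak d(\eta)/\eta^2)$ for fixed $H$ and $m$. Both terms in the waiting time of Theorem 3 are necessary.

**Theorem 4 (Lower bounds).** *For each family there is $c_0>0$ with the following property. Let $\eta,\rho^\circ\in(0,\rho^\star]$ and $\rho^\star\le1/4$. Consider any algorithm that, on every instance satisfying Assumptions 1 and 2, is safe in all episodes with probability at least $3/4$. For each statement below there is an instance on which it holds with probability at least $1/2$:*

1. *$J_r(\pi_t)\le\mathrm{OPT}(\eta)-\eta/(2\rho^\star)$ for all $t\le c_0\,\mathfrak d(\eta)/\eta^2$;*
2. *$J_r(\pi_t)\le\mathrm{OPT}(\eta)-1/2$ for all $t\le c_0\,\mathfrak d(\rho^\star)/(\rho^\circ\rho^\star)$.*

*The instances have $H=m=1$, baseline margin $\rho^\circ$, best margin $\rho^\star$, $\mathrm{OPT}(\eta)=1$, and $O(\mathfrak d(\eta))$ actions.*

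See Appendix E for the proof. To obtain a regret bound, apply part 1 with the largest $\eta\le\rho^\star$ for which $c_0\mathfrak d(\eta)/\eta^2\ge T$. Together with part 2 and Corollary 1, this shows that the minimax regret of safe algorithms is the smaller of $T$ and the entry below. This holds up to logarithmic factors, including $\ln A$, and polynomial factors in $H$ and $m$.

| Family | Minimax regret under lifetime safety |
|---|---|
| Linear | $\dfrac{\sqrt{dT}}{\rho^\star}+\dfrac{d}{\rho^\circ\rho^\star}$ |
| Matérn | $\dfrac{T^{(\nu+d)/(2\nu+d)}}{\rho^\star}+\dfrac{1}{\rho^\circ(\rho^\star)^{1+d/\nu}}$ |

## 8 Conclusion

In kernel CMDPs, one strictly safe policy is enough to obtain both end-to-end safety and a globally near-optimal policy. A barely safe initial policy lengthens the warm-up but does not affect the later rate of learning.

**Limitations.** We do not claim optimal dependence on $H$ or $m$, and the computation is exponential in $m$. Our kernel assumption concerns the transitions, so it differs from the assumption on target returns in [1]. Safety refers to the expected cost of the deployed randomized policy, and a single component of a lottery may be unsafe. The algorithm discards data and has large constants, and we have not tested it empirically.

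# Appendix

## A Preliminaries of the Analysis

Fix a phase $\ell$, and abbreviate $n=n_\ell$, $\Gamma=\Gamma_n$ and $\iota=\iota_n$. We count regressions on this phase's set $F$ as belonging to this phase.

**Lemma 1.** *With probability at least $1-\delta4^{-\ell}$, the following hold.*

*(a) There are measurable sets $\mathcal G_h\subseteq\mathcal S$ with $s_1\in\mathcal G_1$, $\mathcal G_{H+1}=\mathcal S$, and $P_h(s'\notin\mathcal G_{h+1}\mid z)\le\xi$ for all $z$ and $h$. On $\mathcal G_h\times\mathcal A$, every regression of the phase at step $h$ satisfies*

$$
\bigl|\mathsf R_{X,h}[\mu,V]-\mu\cdot\bar u_h-P_hV\bigr|\le3\sqrt\iota\,\sigma_{X,h}, \tag{3}
$$

*where $\bar u_h(z)$ is the mean of $u$ at step $h$.*

*(b) Every level-$j$ batch $X$ from a policy $\pi$ satisfies, for every $h$,*

$$
\mathbb E^\pi\min\{1,\omega_{X,h}(s_h,a_h)\}\le\frac{2^{-j}}{350H^2}.
$$

*Proof.* **Independence.** The step-$h$ outputs of a data set are used only in that set's step-$h$ regressions. The functions $V$ in those regressions are computed from later steps, which use different trajectories. If we process all recursions on a set together, backward in $h$, every such $V$ is fixed before any step-$h$ output of the set is read.

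This also applies to $F$. Its outputs do not affect any request. For the analysis, we may therefore postpone its regressions until all requests of the next phase are known.

We may thus regard outputs as drawn when they are first read. Conditionally on the inputs and on $(\mu,V)$, the outputs in each regression are independent with laws $P_h(\cdot\mid z_i)$.

**One input.** Let $\phi$ be the RKHS feature map and put $\Sigma=I+\sum_i\phi(z_i)\otimes\phi(z_i)$. Then $\sigma^2(z)=\langle\phi(z),\Sigma^{-1}\phi(z)\rangle$. The constant function $1=P_h1$ has norm at most $1$. Hence $f=\mu\cdot\bar u_h+P_hV$ has norm at most $3$.

The regression error at $z$ equals

$$
-\langle\phi(z),\Sigma^{-1}f\rangle+\sum_i\lambda_i\zeta_i,\qquad 
\lambda_i=\langle\phi(z),\Sigma^{-1}\phi(z_i)\rangle .
$$

The $\zeta_i$ are independent and centered, and each has range of length at most $2$. The first term is at most $3\sigma(z)$ in absolute value, and $\sum_i\lambda_i^2\le\sigma^2(z)$. Since $3+\sqrt{2\iota}\le3\sqrt\iota$, Hoeffding's inequality shows that (3) fails at a fixed $z$ with probability at most $2e^{-\iota}$.

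Put $Z=5pAHn$. The number of regressions at each step is at most

$$
\ell(K+2)+p(4p2^\ell+1)^m+p(\ell+1)K\le Z^p.
$$

Let $\mathcal G_h$ be the set of states at which all of them satisfy (3) for all actions. Each fixed state lies outside $\mathcal G_h$ with probability at most $2AZ^pe^{-\iota}$.

**All transitions.** Choose deterministic points $\bar z_1,\bar z_2,\dots$ for as long as possible, each with variance greater than $4\Gamma/n$ given its predecessors. Fewer than $n$ points are chosen. Otherwise the log determinant of the first $n$ would exceed $n\ln(1+4\Gamma/n)\ge2\Gamma$, where we used $4\Gamma/n\le1$.

The final variance is at most $4\Gamma/n$ everywhere. By Cauchy–Schwarz, every $f$ in the RKHS satisfies

$$
|f(z)|\le\sqrt{4\Gamma/n}\,\Bigl(\|f\|^2+\sum_if(\bar z_i)^2\Bigr)^{1/2}.
$$

Apply this to $f=P_h\mathbf 1_{\mathcal S\setminus\mathcal G_{h+1}}$, which has norm at most $1$. By Fubini's theorem and Markov's inequality, $\sum_if(\bar z_i)\le1$ except with probability $2nAZ^pe^{-\iota}$. On that event, $\sup_zf(z)\le\sqrt{8\Gamma/n}\le\xi$. This gives (a).

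**Widths.** For the inputs $z_i$ of one batch at one step, let $Y_i=\min\{1,\sigma_{i-1}^2(z_i)\}$, where $\sigma_{i-1}$ uses the first $i-1$ inputs. Then $\sum_iY_i\le2\Gamma$.

For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. The associated supermartingale shows that $\sum_i\mathbb E[Y_i\mid z_1,\dots,z_{i-1}]\le4\Gamma+2\iota$, except with probability $e^{-\iota}$. Since variances decrease,

$$
\mathbb E^\pi\min\{1,\sigma_{X,h}^2\}\le(4\Gamma+2\iota)/n_{\ell,j}.
$$

Jensen's inequality and $n_{\ell,j}\ge4^j\Lambda_n$ give $3\sqrt\iota\,\mathbb E^\pi\min\{1,\sigma_{X,h}\}\le2^{-j}/(700H^2)$. Adding $\xi$ gives (b).

The total failure probability is at most $(2HnAZ^p+4\ell KH)e^{-\iota}\le Z^{p+2}e^{-\iota}\le\delta4^{-\ell}$. ∎

## B Proof of Theorem 1

The events of Lemma 1 hold in all phases with probability at least $1-\delta/3$. Assume this, fix a phase $\ell$, and write $\theta=\theta_\ell$. The rest of the argument is deterministic.

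Consider the *killed process*, which stops collecting returns when it reaches a state outside $\mathcal G_h$ at step $h$. Its transition operator is $\widetilde P_hV=P_h(V\mathbf 1_{\mathcal G_{h+1}})$. We mark its values, gaps and expectations with a tilde. Lemma 1 gives

$$
J(\pi)-H\xi\mathbf 1\le\widetilde J(\pi)\le J(\pi),\qquad 
|\widetilde\Delta_\theta(\pi)-\Delta_\theta(\pi)|\le H\xi, \tag{4}
$$

and, on $\mathcal G_h\times\mathcal A$,

$$
\bigl|\mathsf R_{X,h}[\mu,V]-\mu\cdot\bar u_h-\widetilde P_hV\bigr|\le\omega_{X,h}. \tag{5}
$$

All pointwise inequalities at step $h$ below are asserted on $\mathcal G_h$. This suffices for backward induction, because $\widetilde P_h$ integrates only over $\mathcal G_{h+1}$. In particular, (5) gives

$$
\min\{1,\omega_h^j+\widetilde P_hU_{h+1}^j\}\le U_h^j(s,a)\le\min\{1,3\omega_h^j+\widetilde P_hU_{h+1}^j\}. \tag{6}
$$

### B.1 Conditioning Covers Every Active Policy

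**Lemma 2.** *At every level, $U_1^j(s_1)\le2^{-j}/(4H)$.*

*Proof.* By (5),

$$
\min\{1,\omega_h^{(k)}+\widetilde P_hV_{h+1}^k\}\le Q_h^k\le
\widetilde P_hV_{h+1}^k+2\min\{1,\omega_{C^k,h}\}+\min\{1,\omega_h^{(k)}\}. \tag{7}
$$

Unroll the upper bound along $\pi^k$, and bound the maximum in $\omega_h^{(k)}$ by a sum. Lemma 1(b) gives

$$
V_1^k(s_1)\le5H\cdot\frac{2^{-j}}{350H^2}=\frac{2^{-j}}{70H}. \tag{8}
$$

Put $W_h=(\prod_{k=1}^KV_h^k)^{1/K}$, $\varrho=A^{1/K}$ and $\bar\omega=\min\{1,\omega_h^j(s,a)\}$. For an active action $a$, (1) gives

$$
\prod_{k=1}^K\frac{Q_h^k(s,a)}{V_h^k(s)}=\frac{\pi_h^{K+1}(a\mid s)}{\pi_h^1(a\mid s)}\le A .
$$

Since $\omega_h^j\le\omega_h^{(k)}$, (7) implies $Q_h^k\ge\bar\omega+(1-\bar\omega)\widetilde P_hV_{h+1}^k$. The right side is an integral against a measure that does not depend on $k$. That measure is $(1-\bar\omega)\widetilde P_h$ together with an atom of mass $\bar\omega$, at which the integrand is $1$. Hölder's inequality for $K$ functions therefore gives

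$$
\varrho W_h(s)\ge\Bigl(\prod_kQ_h^k(s,a)\Bigr)^{1/K}\ge\bar\omega+(1-\bar\omega)x,
\qquad x=\widetilde P_hW_{h+1}(s,a). \tag{9}
$$

We show by backward induction that $U_h^j(s)\le6\varrho^{H+1-h}W_h(s)$. Fix an active action $a$.

If $x\ge1/2$ or $\bar\omega=1$, then $\varrho W_h(s)\ge1/2$, and $U_h^j(s,a)\le1$ suffices. Otherwise (9) gives $6\varrho W_h(s)\ge6x+3\omega_h^j$. Multiplying by $\varrho^{H-h}\ge1$ and using the induction hypothesis and (6),

$$
6\varrho^{H+1-h}W_h(s)\ge\widetilde P_hU_{h+1}^j+3\omega_h^j\ge U_h^j(s,a).
$$

This completes the induction. Finally, $\varrho^H\le e$ and $6e/70<1/4$, so (8) proves the lemma. ∎

### B.2 Gaps of the Requested Policies

Let $Q^*,V^*$ be the optimal values of the killed process for the reward $\theta\cdot u$. Put $\gamma_h(s,a)=V_h^*(s)-Q_h^*(s,a)$.

Suppose that all optimal actions are active at level $j$, as they are at level $1$. Backward induction with (5) and (6) gives

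$$
|\widehat Q_h-Q_h^*|(s,a)\le U_h^j(s,a),\qquad |\widehat V_h-V_h^*|(s)\le U_h^j(s).
$$

The estimated gap of an active action is therefore within $2U_h^j(s)$ of $\gamma_h(s,a)$. It follows that

$$
\gamma_h(s,a)\le(2M+4)U_h^j(s)\ \text{ if $a$ is retained},\qquad
\gamma_h(s,a)>2MU_h^j(s)\ \text{ if $a$ is removed}. \tag{10}
$$

In particular, optimal actions are retained, so (10) holds at every level.

Let $\pi$ use only actions retained at level $j$. For these actions, (6) gives $U_h^j(s)\ge\widetilde P_hU_{h+1}^j(s,a)$. Hence $\widetilde{\mathbb E}^\pi U_h^j(s_h)\le U_1^j(s_1)$ for all $h$. By (4), (10) and Lemma 2,

$$
\Delta_\theta(\pi)\le\sum_h\widetilde{\mathbb E}^\pi\gamma_h(s_h,a_h)+H\xi
\le(M/2+1)2^{-j}+H\xi\le\varepsilon_j .
$$

This proves part 1 for levels above the first. At level $1$ it follows from $\varepsilon_0\ge1$.

### B.3 The Certificate

For a Markov policy $\pi$, put $\omega_h=\min_j\omega_h^j$ and define

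$$
\Omega_h^\pi(s)=\sum_a\pi_h(a\mid s)\min\{1,\omega_h+\widetilde P_h\Omega_{h+1}^\pi\}(s,a).
$$

Let $\Psi_h=V_h^*-\theta\cdot\widetilde V_h^\pi$. Then $\Psi_h(s)=\sum_a\pi_h(a\mid s)(\gamma_h+\widetilde P_h\Psi_{h+1})(s,a)$. We claim that

$$
\Omega_h^\pi\le U_h^j+\frac{\Psi_h}{2M}\qquad\text{for all }j\le\ell. \tag{11}
$$

Assume (11) at step $h+1$ for all levels. If $a\in\mathcal A_h^j(s)$, then (6) gives

$$
\min\{1,\omega_h+\widetilde P_h\Omega_{h+1}^\pi\}\le U_h^j(s)+\frac{\widetilde P_h\Psi_{h+1}}{2M}.
$$

Otherwise $a$ was removed at some level $i<j$. The same inequality then holds with $i$ in place of $j$, and $U_h^i(s)\le\gamma_h(s,a)/(2M)$ by (10). Averaging over $a$ proves (11).

Combining (11) at $j=\ell$ with Lemma 2 and (4), we obtain

$$
2\Omega_1^\pi(s_1)+H\xi\le\tfrac34\,2^{-\ell}+\Delta_\theta(\pi)/M. \tag{12}
$$

**(C1).** In recursion (2), inequality (5) gives $\underline Q_{h,i}\le\bar u_{h,i}+\widetilde P_h\underline V_{h+1,i}$. By induction, $\underline V_h\le\widetilde V_h^\pi$ for the policy $\pi$ used in the recursion. Now apply (4).

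**(C2).** The same induction shows that $\bar u_{h,i}+\widetilde P_h\underline V_{h+1,i}\le1$, so the clipping at $1$ is inactive. The widths of $E$ and $F$ are at most $\omega_h$. Therefore

$$
\underline Q_{h,i}\ge\max\{0,\ \bar u_{h,i}+\widetilde P_h\underline V_{h+1,i}-2\omega_h\}. \tag{13}
$$

Induction gives $\widetilde V_{h,i}^\pi-\underline V_{h,i}\le2\Omega_h^\pi$. Now apply (4) and (12).

**(C3).** Let $\mu'$ be a grid point, and let $\underline Q,\underline V$ come from its greedy recursion. For any Markov $\pi$, greediness and (13) give

$$
\mu'\cdot(\widetilde V_h^\pi-\underline V_h)(s)\le
\sum_a\pi_h(a\mid s)\min\bigl\{1,\ 2\omega_h+\widetilde P_h[\mu'\cdot(\widetilde V_{h+1}^\pi-\underline V_{h+1})]\bigr\}(s,a).
$$

By induction, the left side is at most $2\Omega_h^\pi(s)$.

Every $\mu\in\Theta$ is within $\ell_1$-distance $2^{-\ell}/4$ of a grid point. Both $J$ and $\underline J$ take values in $[0,1]^p$, so replacing $\mu'$ by $\mu$ costs at most $2^{-\ell}/4$. With (4) and (12), this proves (C3) for Markov policies. The condition depends on $\pi$ only through $J(\pi)$, so it holds for all policies. ∎

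## C Proof of Theorem 2

**Raising the target.** Increasing $v$ decreases $\Phi$, so $\Phi(\theta)\le6\varepsilon$ holds both before and after Step 1. At either time, suppose $J(\pi)\ge c+\tau\mathbf 1$ with $\tau\ge0$. Then $\Delta_\theta(\pi)\le6\varepsilon$, and (C3) gives

$$
\alpha\ge\tau-7\varepsilon/M>\tau-\varepsilon. \tag{14}
$$

Taking $\tau=2\varepsilon$ before Step 1 proves part 1.

After Step 1 we have $\alpha\le\varepsilon$. By (14), no policy has $J(\pi)\ge c+2\varepsilon\mathbf 1$. Hence $v\ge\mathrm{OPT}(2\varepsilon)-2\varepsilon$.

Some policy still has $J(\pi)\ge c$. Indeed, either $v$ is unchanged, or $\alpha=\varepsilon$ and a library lottery has this property by (C1). Using (14) with $\tau=0$, we conclude that from now on

$$
\Phi\ge0\ \text{ on }\Theta,\qquad -\varepsilon\le\alpha\le\varepsilon .
$$

**A centroid inequality.** Put $\psi=\underline\Phi-\alpha$. This function is convex and continuous, and it attains its minimum value $0$ at some $\mu^*\in\Theta$. The set $\mathcal I=\{\psi\le\varepsilon\}$ is therefore an $m$-dimensional convex body. We claim that every affine function $f$ that is nonnegative on $\mathcal I$ satisfies

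$$
f(\mu)\le p\,\bigl(1+\psi(\mu)/\varepsilon\bigr)\,f(\theta')\qquad\text{for all }\mu\in\Theta. \tag{15}
$$

We use the Minkowski–Radon theorem [26]: if $\theta'$ is the centroid of an $m$-dimensional convex body $\mathcal I$ and $\mu\in\mathcal I$, then $\mu^-=\theta'-(\mu-\theta')/m$ also lies in $\mathcal I$. Since $pf(\theta')=f(\mu)+mf(\mu^-)$, it follows that $f\le pf(\theta')$ on $\mathcal I$.

For a general $\mu\in\Theta$, put $\tau=\varepsilon/(\varepsilon+\psi(\mu))$. By convexity, $\tau\mu+(1-\tau)\mu^*\in\mathcal I$. Since $f(\mu^*)\ge0$, we get $\tau f(\mu)\le pf(\theta')$, which is (15).

**Moving to the new multiplier.** Fix any policy $\pi$ and define the affine function

$$
f(\mu)=2\varepsilon+\operatorname{err}(\pi)-\mu\cdot(J(\pi)-c).
$$

On $\mathcal I$ we have $\underline\Phi\le2\varepsilon$, so (C3) gives $f\ge0$ there. By (C1), $\psi(\theta)\le\Phi(\theta)-\alpha\le7\varepsilon$. Thus (15) gives $f(\theta)\le8pf(\theta')$, and

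$$
M\operatorname{err}(\pi)=\varepsilon+\Phi(\theta)-\theta\cdot(J(\pi)-c)\le5\varepsilon+f(\theta)\le5\varepsilon+8pf(\theta').
$$

Since $M=16p$, we have $\operatorname{err}(\pi)\le\varepsilon/2+f(\theta')/2$. Substituting this into the definition of $f(\theta')$ yields

$$
0\le f(\theta')\le5\varepsilon-2\,\theta'\cdot(J(\pi)-c). \tag{16}
$$

As $\pi$ was arbitrary, $\Phi(\theta')\le5\varepsilon/2\le6(\varepsilon/2)$. This completes part 2.

**Compensation.** Let $\pi$ be as in part 3. Then

$$
\theta'\cdot(J(\pi)-c)=\Phi(\theta')-\Delta_{\theta'}(\pi)\ge-G,
$$

so (16) gives $f(\theta')\le7G$. By (C2) and (15), every $\mu\in\Theta$ satisfies

$$
w\,\mu\cdot(\underline J(\pi)-c)\ge-wf(\mu)\ge-\tfrac12(\varepsilon+\psi(\mu)).
$$

Since $1-w\ge1/2$ and $\psi\ge0$,

$$
w\,\mu\cdot(\underline J(\pi)-c)+(1-w)\underline\Phi(\mu)\ge(1-w)\alpha-\varepsilon/2 .
$$

By the minimax theorem, the minimum of the left side over $\mu$ equals the smallest coordinate of $\underline J(x)-c$ for the optimal choice of $y$. The right side is nonnegative when $\alpha=\varepsilon$, and it is always at least $-2\varepsilon$. Now (C1) proves part 3. ∎

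## D Proofs of Theorem 3 and Corollary 1

The decision to keep a trajectory is made before it is generated. Kept trajectories are therefore independent samples from the requested policies. Every request is filled almost surely, because $w\chi>0$. The multipliers depend only on the earlier libraries. Theorem 1 thus applies, and we work on its event.

**Safety.** The initial library and evaluator form a $(\theta_0,\varepsilon_0)$-certificate, because $\operatorname{err}\ge\varepsilon_0/M=1$. The initial target is tight, because $J(\pi^\circ)\ge c$ and $\Phi\le2$. By induction, using Theorem 1(2) and Theorem 2(2), the hypotheses of Theorem 2 hold in every phase.

At level $j$ of phase $\ell$, Theorem 1(1) lets us take $G=\varepsilon_{j-1}$. Then $\varepsilon/(14pG)$ is exactly the weight $w$ used by the algorithm. In a regular phase, Theorem 2 shows that every deployed policy is safe and satisfies

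$$
J_r(\pi_t)\ge v\ge\mathrm{OPT}(2\varepsilon_{\ell-1})-2\varepsilon_{\ell-1}. \tag{17}
$$

In a warm-up phase, the deployed policy has margin at least $-2\varepsilon\chi+(1-\chi)\rho^\circ=0$. The same conclusions hold if exploration stops because $n_\ell$ does not exist. This proves part 1.

**End of the warm-up.** If phase $\ell$ is regular, some lottery has $J\ge c+\varepsilon_{\ell-1}\mathbf 1=c+2\varepsilon_\ell\mathbf 1$. By Theorem 2(1), the next phase is regular too.

Until the first regular phase, $v=-1$, so every policy exceeds the reward target by at least $1\ge\rho^\star$. Theorem 2(1) therefore shows that every phase with $2\varepsilon_{\ell-1}<\rho^\star$ is regular.

**Phase lengths.** Level $j$ of phase $i$ needs $k=4KHn_{i,j}$ trajectories, and each episode supplies one with probability $w\chi$. By a Chernoff bound, the level takes at most $3k/(w\chi)$ episodes, except with probability $e^{-k/4}\le e^{-\iota_{n_i}}\le\delta4^{-i}$. These probabilities sum to at most $\delta\sum_ii4^{-i}<\delta/2$. Assume that none of these exceptions occurs.

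Since $n_{i,j}\le2\cdot4^{j-i}n_i$, phase $i$ takes at most $672\,pKHn_i/\chi$ episodes. In a warm-up phase, $1/\chi=1+4M2^{-i}/\rho^\circ$.

**Near-optimality.** Fix $\eta\le\rho^\star$ with $N(\eta)<\infty$, and let $x\in\{\eta,\rho^\star\}$. Suppose that $\varepsilon_i\ge x/4$, that is, $2^i\le4M/x$. For $C_0$ large enough, the integer $n'=\lceil4^i\Lambda_{N(x)}\rceil$ is at most $N(x)$. Hence $n'\ge4^i\Lambda_{n'}$. So $n_i$ exists and

$$
n_i\le2\cdot4^i\Lambda_{N(x)} .
$$

Let $\ell$ be the least index with $2\varepsilon_\ell<\eta$. All phases $i\le\ell$ have $\varepsilon_i\ge\eta/4$, and all warm-up phases have $\varepsilon_i\ge\rho^\star/4$. Summing two geometric series, the first $\ell$ phases take at most

$$
C_1p^3KH\Bigl(\frac{\Lambda_{N(\eta)}}{\eta^2}+\frac{\Lambda_{N(\rho^\star)}}{\rho^\circ\rho^\star}\Bigr)\le\frac{N(\eta)+t_0}{2}
$$

episodes. Here $C_1$ is an absolute constant, and the inequality holds for $C_0$ large enough.

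Any episode $t\ge N(\eta)+t_0$ therefore belongs to a phase $i>\ell$. That phase has $2\varepsilon_{i-1}<\eta\le\rho^\star$, so it is regular. Since $\mathrm{OPT}$ is nonincreasing, (17) proves part 2. ∎

**Proof of Corollary 1.** Mix a nearly optimal safe policy with a policy of nearly maximal margin. This shows that $\mathrm{OPT}(\eta)\ge\mathrm{OPT}(0)-\eta/\rho^\star$ for $\eta<\rho^\star$.

For $2t_0\le t\le T$, put $\eta_t=\sqrt{3L_T/t}$. Then $N(\eta_t)\le\lfloor t/2\rfloor$. If $\eta_t<\rho^\star$, Theorem 3 bounds the regret of episode $t$ by $2\eta_t/\rho^\star$. If $\eta_t\ge\rho^\star$, the same bound is trivial. Each earlier episode contributes at most $1$. The result follows from $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $4\sqrt3<7$. ∎

## E Proof of Theorem 4

**Instances.** Fix $x\in(0,1/4]$ and $\rho\in[\rho^\circ,1/4]$. There is one state, $H=1$, and the cost threshold is $1/2$. Rewards are deterministic and costs are Bernoulli. Instance $0$ is as follows.

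| Action | Reward | Mean cost |
|---|---|---|
| $a^\circ$ (baseline) | $0$ | $1/2-\rho^\circ$ |
| $a^+$ | $0$ | $1/2-\rho$ |
| $a_1,\dots,a_q$ | $1$ | $1/2+x$ |

Instance $i\ge1$ differs only in that $a_i$ has mean cost $1/2-x$. Its best margin is $\max\{\rho,x\}$, and it has $\mathrm{OPT}(x)=1$.

In the linear family, take $q=d-2$ and one-hot features. Every function with values in $[0,1]$ then has norm at most $1$.

In the Matérn family, the RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$. Place $a^\circ$ and $a^+$ at two fixed points outside $[1/2,1]^d$. Place $q=\Theta(x^{-d/\nu})$ actions on a grid of spacing $x^{1/\nu}$ inside $[1/2,1]^d$.

The functions of instance $0$ are bounded combinations of a fixed finite set of smooth functions. Instance $i$ subtracts a smooth bump of height $2x$ and radius $x^{1/\nu}$. By scaling, its norm is $O(x\cdot(x^{1/\nu})^{-\nu})=O(1)$. Thus Assumption 1 holds in both families, with $q=\Theta(\mathfrak d(x))$.

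**Indistinguishability.** A policy that is safe in instance $0$ gives total probability at most $\rho/(\rho+x)$ to $a_1,\dots,a_q$. In every instance, its reward is therefore at most $1-x/(\rho+x)$.

Run the algorithm for

$$
T_0=\Bigl\lfloor\frac{q(\rho+x)}{128\rho x^2}\Bigr\rfloor
$$

episodes, halting it just before it deploys any policy that is unsafe in instance $0$. Under instance $0$, it avoids halting with probability at least $3/4$. Under the same instance, some $a_i$ is played at most $T_0\rho/(q(\rho+x))\le1/(128x^2)$ times in expectation.

The KL divergence between Bernoulli laws with means $1/2+x$ and $1/2-x$ is at most $16x^2$. By the chain rule, the divergence between the stopped runs under instances $0$ and $i$ is at most $1/8$. Pinsker's inequality bounds their total variation distance by $1/4$.

Under instance $i$, the algorithm therefore avoids halting with probability at least $1/2$. On that event,

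$$
J_r(\pi_t)\le1-\frac{x}{\rho+x}\qquad\text{for all }t\le T_0 .
$$

Taking $(x,\rho)=(\eta,\rho^\star)$ proves part 1. Taking $(x,\rho)=(\rho^\star,\rho^\circ)$ proves part 2. ∎
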